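# Toll Points and Road Closures for Hazardous Materials: Tight Worst-Case Bounds on Planar Two-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolls can bring hazardous materials shipments to minimum risk, but toll points are costly, whereas road closures are cheap. We determine, up to constant factors, what a limited number of toll points achieves when closures are free. On planar two-way networks with $k$ shipping sites, the worst-case ratio between the least risk attainable with $b$ tolled roads and the minimum risk is $\Theta(\log(2+k/(b+1)))$, whatever the size of the network. A randomized polynomial-time method attains this bound. For $k>2^{10}(b+1)$, we prove NP-hardness of approximation of the same order, even on series-parallel networks. In particular, on two-way networks with $n$ nodes, planar or not, the worst-case advantage of toll-setting over network design and the approximation threshold of the hazmat network design problem are both $\Theta(\log n)$. We also give the trade-off for nonplanar two-way networks in terms of $n$, and show that no such bound holds with one-way roads.

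**Keywords.** Hazardous materials transportation, toll-setting, network design, bilevel programming, approximation algorithms.

## Introduction

A government agency usually cannot tell a carrier of hazardous materials (*hazmats*) which route to take. It can only alter the network on which the carrier looks for a cheapest route. In the *network design* problem (ND) of Kara and Verter (2004), it does so by closing roads. In the *toll-setting* problem (TS) of Marcotte, Mercier, Savard and Verter (2007), it charges for their use.

Marcotte et al. proved that tolls induce minimum risk when every road may be tolled, and gave a small example in which closures do almost twice as badly. They also observed that tolling many roads is hard to implement. Their work raises three questions. How much better than closures can tolls be? How much harder is it to compute good closures? And how many toll points must be built before the advantage of tolls is obtained?

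We answer these questions together, for networks of two-way roads and a regulator who minimizes population exposure. The regulator may close any roads and may toll at most $b$ of them, so that ND and TS are the two ends of one scale. Call a node a *site* if some shipment starts or ends there. On planar networks with $k$ sites, the best policy exceeds minimum risk by a worst-case factor of
$$\Theta\!\left(\log\Big(2+\frac{k}{b+1}\Big)\right).$$
Thus any fixed number of toll points per hundred sites gives a bounded factor, however detailed the road map is. On the other hand, $k^{0.99}$ toll points leave the same logarithmic order as none at all.

The same expression governs computation. We attain it in randomized polynomial time, with a policy that never restricts a road on which nobody is exposed. When $k>2^{10}(b+1)$, it is NP-hard to improve on its order, even on instances where closures alone are able to achieve minimum risk. For $b=0$ the upper bound is deterministic and does not need planarity. This determines the approximability of ND on two-way networks up to a constant factor.

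Section 1 reviews related work. Section 2 gives the model and states the results. Section 3 shows that a toll point is worth about one cycle of the open network. Section 4 constructs the policies, and Section 5 constructs the instances on which they cannot be improved.

## 1 Overview of the Literature

After Kara and Verter (2004), work on ND has mainly concerned formulations and heuristics. Erkut and Alp (2007) open a tree, on which carriers have no choice, and then add roads greedily. Erkut and Gzara (2008) alternate between the two decision levels. The closest complexity result is due to Amaldi, Bruglieri and Fortz (2011), who prove NP-hardness when only a given subset of arcs may be closed. Henke and Wulf (2025) prove inapproximability for a different bilevel path problem, in which the leader and the follower own different edges. We know of no earlier approximation threshold for ND.

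The toll model has been extended to congestion (Esfandeh et al. (2016)) and to risk equity (Bianco et al. (2016)). For congested traffic, Roughgarden (2006) studies the approximability of edge removal, and Cole et al. (2006) compare it with taxes. The minimum toll booth problem (Hearn and Ramana (1998), Basu et al. (2015)) asks for the fewest tolls that induce an optimal flow exactly. These papers do not give the trade-off considered here.

Our proofs borrow several ideas from the study of graph distances.

- Spanning trees of low stretch were introduced by Alon et al. (1995). We use the optimal bound from the preprint of Hajiaghayi (2026). The published bound of Abraham and Neiman (2019) can be substituted at the price of a doubly logarithmic factor.
- Keeping a sparse graph in each piece of a planar division recalls the preconditioners of Koutis and Miller (2007).
- Section 4.1 adapts the connected zero-extension procedure of Englert et al. (2014), so that lengths are realized by roads that stay open.
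- Section 5.2 uses the recursive diamonds and the count by scales of Gupta et al. (2004).

The additional ingredients are a way to control a subnetwork with few tolls, and a gadget that makes the diamond bound apply to cost-minimizing carriers while encoding an NP-hard problem.

## 2 Mathematical Formulation

### 2.1 The budgeted toll problem

A *two-way network* is a connected undirected graph $G=(N,E)$ with $n$ nodes. Each road $e\in E$ consists of two opposite arcs. Both have the same integer exposure $\rho_e\ge0$ and the same integer travel cost $c_e\ge1$. Shipment $a\in C$ sends $f_a$ trucks from $o_a$ to $d_a$. We consider a single hazmat type. Table 1 collects the remaining notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $K$, $k$ | set and number of sites |
| $b$ | number of toll points allowed |
| $\rho(P)$ | sum of $\rho_e$ over a set $P$ of roads, and likewise for other weights |
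| $\mathrm{dist}_H(u,v)$ | least exposure of a $u$–$v$ path in $H$ |
| $\mu(H)$ | cycle rank of $H$: edges minus nodes plus components |
| $\log$ | logarithm to base 2, unless a base is shown |

A *policy* specifies the open arcs and a toll $t\ge0$ on each of them. The two directions of a road may be treated differently. A *toll point* is a road with a positive toll in at least one direction. A policy is *feasible* if every shipment has an open path. The regulator solves
$$R_b=\min\ \sum_{a\in C} f_a\,\rho(P_a)$$
over feasible policies with at most $b$ toll points, where each $P_a$ must minimize $c+t$ among the open paths from $o_a$ to $d_a$. Ties are thus broken in the regulator's favor, but our upper bounds hold however they are broken.

The *minimum risk* is
$$\mathrm{MR}=\sum_{a\in C}f_a\,\mathrm{dist}_G(o_a,d_a).$$
In the notation of Marcotte et al. (2007) with $\alpha=\beta=0$, $R_0$ is the value of ND, and $R_{|E|}=\mathrm{MR}$ is the value of TS. Ratios are taken over instances with $\mathrm{MR}>0$.

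### 2.2 Main results

**Theorem 1.** *There is an absolute constant $A$ with the following properties.*

*(i) Given a planar two-way instance and an integer $b\ge0$, a randomized polynomial-time algorithm returns a feasible policy with at most $b$ toll points such that every shipment satisfies*
$$\mathbb E\,\rho(P_a)\le A\log\Big(2+\frac{k}{b+1}\Big)\,\mathrm{dist}_G(o_a,d_a).$$

*(ii) Given any two-way instance, a deterministic polynomial-time algorithm returns a feasible policy with no tolls and with risk at most $A\log(2+k)\,\mathrm{MR}$.*

*Neither policy closes or tolls a road of zero exposure.*

**Theorem 2.** *Let $k>2^{10}(b+1)$ and*
$$\gamma=1+\frac1{32}\log\frac{k}{2^{10}(b+1)}.$$
*From $k$ and a Subset Sum instance $I$ of size $|I|$, one can build, in time polynomial in $k$ and $|I|$, a series-parallel two-way instance with at most $k$ sites, $O(k|I|)$ nodes and $\mathrm{MR}>0$, such that:*

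- *if $I$ has a solution, then $R_0=\mathrm{MR}$;*
- *if $I$ has no solution, then $R_b\ge\gamma\,\mathrm{MR}$.*

**Corollary 1.**

*(i) For $k\ge2$, the supremum of $R_b/\mathrm{MR}$ over planar two-way instances with at most $k$ sites is $\Theta(\log(2+k/(b+1)))$.*

*(ii) For every fixed $k$ and $b$ with $k>2^{10}(b+1)$, it is NP-hard to approximate $R_b$ on these instances within a factor smaller than $\gamma$.*

*(iii) On two-way networks, the worst-case value of $R_0/\mathrm{MR}$ is $\Theta(\log n)$, and ND has an $O(\log n)$-approximation. For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that finding a policy of risk at most $\delta\log n\cdot R_0$ is NP-hard. This holds on series-parallel networks, even if the policy may use $n^{1-\varepsilon}$ toll points.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds on the ratios, apply Theorem 2 to a fixed unsolvable $I$, so that $n=O(k)$. If $k\le2^{10}(b+1)$, the trivial bound 1 is enough. Part (ii) follows from Theorem 2 because $\mathrm{MR}\le R_b\le R_0$.

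For the hardness in (iii), take $k=|I|^{\lceil2/\varepsilon\rceil}$. Then $n=O(k^{1+\varepsilon/2})$, so $b=\lfloor n^{1-\varepsilon}\rfloor=O(k^{1-\varepsilon/2})$. Hence $\gamma=\Omega(\varepsilon\log n)$ for large $|I|$. The risk of a given policy can be computed in polynomial time, so a policy of the stated quality would decide $I$ when $\delta$ is small enough. □

Without planarity, even a fixed number of toll points per site leaves a logarithmic factor.

**Theorem 3.** *For $n\ge2$, the supremum of $R_b/\mathrm{MR}$ over two-way instances with at most $n$ nodes is*
$$\Theta\!\left(1+\frac{\log n}{\log(2+b/n)}\right).$$

### 2.3 One-way roads admit no such bound

The following example uses the mechanism of Figure 1 in Marcotte et al. (2007). Take one-way arcs $(1,2)$, $(2,3)$ and $(1,3)$, with costs $1,1,3$ and exposures $0,1,0$. One truck goes from 1 to 2, one goes from 2 to 3, and $L$ trucks go from 1 to 3. The minimum risk is 1.

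The first two arcs must stay open. Without a toll, all $L$ trucks therefore pass through node 2, and the risk is $L+1$. Now link $b+1$ copies by bridges. One copy receives no toll, so $R_b/\mathrm{MR}\ge1+L/(b+1)$. This is unbounded on a fixed planar network.

## 3 Controlling a Subnetwork with Few Tolls

For a subnetwork $H$, let $\bar H$ be the multigraph obtained by shrinking each connected set of zero-exposure roads of $H$ to a node. Its edges are the roads of $H$ with positive exposure, and $\mu(\bar H)\le\mu(H)$.

**Proposition 1.** *Let $H$ be a subnetwork that connects the two ends of every shipment. Open the roads of $H$ in both directions and close all others. One can choose at random at most $3\mu(\bar H)$ toll points, all with positive exposure, so that every shipment satisfies*
$$\mathbb E\,\rho(P_a)\le3\,\mathrm{dist}_H(o_a,d_a).$$

*Proof.* Repeatedly delete the nodes of degree at most one from $\bar H$, and call what remains the core. Divide the edges of the core into *threads*, placing two edges in the same thread whenever they meet at a node of degree two in the core.

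A component of the core with cycle rank 1 is a single thread. In a component with cycle rank $\mu'\ge2$, replacing each thread by one edge gives a multigraph with minimum degree at least three and cycle rank $\mu'$. Such a multigraph has at most $3\mu'-3$ edges. There are therefore at most $3\mu(\bar H)$ threads. Moreover, every edge set of $\bar H$ with even degree at all nodes lies in the core and is a union of threads.

In each thread $S$, choose one road, taking $e$ with probability $\rho_e/\rho(S)$. Put $s_e=\rho(S)$ on the chosen road, and $s_e=0$ on all roads not chosen. Then $\mathbb E\,s_e\le\rho_e$ for every road, and $s(S)=\rho(S)$ for every thread. Charge $\Lambda s_e$ in both directions, where $\Lambda=1+c(E)$.

Fix a shipment and a path $Q$ of least exposure for it in $H$. Let $P$ be the route that it takes. Since $s$ is integral and $\Lambda>c(Q)$, we have $s(P)\le s(Q)$. The positive-exposure roads of $P$ and of $Q$ form two trails in $\bar H$ with the same ends. Their symmetric difference $Z$ has even degrees, so it is a union of threads and $\rho(Z)=s(Z)$. Hence
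$$\rho(P)\le\rho(Q)+\rho(Z)\le\rho(Q)+s(P)+s(Q).\tag{1}$$
The right-hand side is at most $\rho(Q)+2s(Q)$, whose expectation is at most $3\rho(Q)$. □

The toll locations do not depend on the carriers' costs or on the shipment volumes. If the costs are unfavorable and roads are closed in both directions at once, this use of toll points is essentially the best possible on every network.

**Proposition 2.** *Fix a two-way network, its exposures and its shipments. Let $U_j$ be the minimum of $\sum_a f_a\,\mathrm{dist}_H(o_a,d_a)$ over subnetworks with $\mu(H)\le j$. Define $R_b'$ like $R_b$, but require the two arcs of each road to be closed together. Then*
$$U_b\ \le\ \max_{c}R_b'\ \le\ 3\,U_{\lfloor b/3\rfloor}.$$

*Proof.* The upper bound follows from Proposition 1. For the lower bound, give the roads distinct powers of two as costs. Suppose that the toll-free roads used by the routes contain a cycle. Its costliest road costs more than the rest of the cycle, which is open in both directions. No route would then use that road, a contradiction. The roads in use therefore consist of a forest and at most $b$ toll points, and have cycle rank at most $b$. □

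**Remark.** The general TS objective charges the regulator $\rho+\alpha(c+t)$, while carriers minimize $c+\beta\rho+t$. For $\alpha>0$ and $\beta\ge0$, carry out the construction with $w=\rho+\alpha c$ in place of $\rho$, and charge $s_e/\alpha$. With $\theta=\max(1,\alpha\beta)$, the carrier's choice gives $s(P)\le\theta w(Q)+s(Q)$. By (1), the regulator's cost $w(P)+s(P)$ then has expectation at most $(4+2\theta)w(Q)$. The approximation factors of Theorem 1 therefore carry over to this objective, multiplied by $O(\theta)$.

## 4 Solution Methodology

By Proposition 1, it is enough to find a subnetwork of cycle rank at most $b/3$ that approximately preserves distances between sites. We use three known results, each for graphs with positive rational edge lengths.

**Fact A** (Hajiaghayi (2026), Theorem 1.1). *For a connected graph on $v\ge2$ nodes, one can compute in deterministic polynomial time a distribution over polynomially many spanning trees, under which the expected tree distance between any two nodes is $O(\log v)$ times their distance in the graph.*

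**Fact B** (Frederickson (1987)). *There is a constant $A_1$ such that, for every integer $r\ge2$, the edges of a simple connected planar graph on $v$ nodes can be partitioned in polynomial time into pieces of at most $r$ nodes each, whose node counts sum to at most $v+A_1v/\sqrt r$.*

**Fact C** (Abraham et al. (2019), strong-diameter decompositions). *There is a constant $\kappa\ge1$ such that, for every planar graph and every $D>0$, one can sample in polynomial time a partition of the nodes with two properties. Each cluster induces a connected subgraph of diameter at most $D$. An edge of length $\ell$ joins different clusters with probability at most $\kappa\ell/D$.*

### 4.1 Reducing the network to its sites

This step removes the dependence on the size of the road map.

**Proposition 3.** *Let $G$ be connected and planar, with positive integer exposures. One can sample in polynomial time a spanning forest $F$ with exactly one site in each tree, and with the following property. If $h(v)$ is the exposure of the path in $F$ from $v$ to its site, then every road $e=uv$ satisfies*
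$$\mathbb E\big[(h(u)+h(v))\,\mathbf 1\{u,v\text{ lie in different trees}\}\big]=O(\rho_e).\tag{2}$$

*Proof.* We grow $F$ in rounds, starting from the assigned set $K_0=K$. In round $i\ge1$, apply Fact C with $D=2^i$ to the subgraph induced by the unassigned nodes. Consider each cluster joined to $K_{i-1}$ by a road of exposure at most $2^i$. Add one such road to $F$, together with a shortest-path tree of the cluster rooted at the end of that road. Let $K_i$ be the enlarged assigned set.

Once $2^i\ge\rho(E)$, we use the connected components as clusters, and all remaining nodes are assigned. The number of rounds is therefore polynomial.

Let $\tau(v)$ be the round in which $v$ is assigned, with $\tau=0$ on $K$. Round $i$ adds at most $2^{i+1}$ to the depth of $F$, so
$$h(v)\le2^{\tau(v)+2}.\tag{3}$$

Suppose that $v$ is unassigned before round $i$ and is within distance $\delta$ of $K_{i-1}$. Conditionally on the earlier rounds,
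$$\Pr[v\notin K_i]\le\kappa\delta/2^i.\tag{4}$$
This is trivial if $\delta>2^i$. Otherwise, take a shortest path from $v$ to $K_{i-1}$. Its last road has exposure at most $2^i$, and its other roads lie in the unassigned subgraph. Node $v$ is assigned unless the partition cuts one of those other roads. A union bound gives (4).

Next suppose that $v$ is within distance $\delta$ of $K_i$. Let $j\ge i$ be the least integer with $2^j\ge4\kappa\delta$. By (4), the conditional probability that $\tau(v)>j+m$ is at most $4^{-m}$ for each $m\ge0$. The conditional mean of $2^{\tau(v)}$ is thus at most $5\cdot2^j$. With (3), this gives
$$\mathbb E\,[\,h(v)\mid\text{rounds }1,\dots,i\,]=O(2^i+\delta).\tag{5}$$

Now fix $e=uv$, and let $x$ be the distance from $\{u,v\}$ to $K$. If $x\le\rho_e$, then (5) with $i=0$ and $\delta=2\rho_e$ proves (2).

Assume that $x>\rho_e$, so that neither end is a site. Let $\mathcal U_i$ be the event that both ends are unassigned before round $i$. Suppose that they finish in different trees, and let $i=\min(\tau(u),\tau(v))$. Then $\mathcal U_i$ holds, the partition of round $i$ cuts $e$, and at least one end lies in $K_i$. Also $2^{i+2}\ge x$ by (3).

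For a given $i$, these three events are determined by the first $i$ rounds. Their joint probability is at most $\Pr[\mathcal U_i]\,\kappa\rho_e/2^i$. When they occur, (5) applies to both ends with $\delta=\rho_e<2^{i+2}$. The left-hand side of (2) is therefore at most
$$\sum_{i\ge1:\ 2^{i+2}\ge x}\Pr[\mathcal U_i]\,\frac{\kappa\rho_e}{2^i}\,O(2^i).$$
Only a constant number of these rounds have $2^i<4\kappa x$. In each later round, (4) reduces $\Pr[\mathcal U_i]$ by a factor of at least four. The probabilities thus sum to $O(1)$, which proves (2). □

### 4.2 Planar networks

*Proof of Theorem 1(i).* Work in $\bar G$ with its loops deleted. This graph is planar, has positive exposures and has at most $k$ sites. Draw $F$ from Proposition 3.

Define a graph $M$ on the sites, in which two sites are adjacent if some road joins their trees. The length of this edge is the minimum of $h(u)+\rho_{uv}+h(v)$ over such roads $uv$. A road attaining the minimum is its *representative*. The graph $M$ is simple, connected and planar. Summing (2) along a shortest path gives
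$$\mathbb E\,\mathrm{dist}_M(o_a,d_a)=O(\mathrm{dist}_G(o_a,d_a)).\tag{6}$$

We now remove cycles from $M$. If $M$ has a single node, let $M'=M$. Otherwise, if $b=0$, let $M'$ be a spanning tree drawn from Fact A. If $b\ge1$, apply Fact B with
$$r=2+\big\lceil(3A_1k/b)^2\big\rceil.$$
In each connected component of each piece, draw a spanning tree from Fact A, and let $M'$ be the union of these trees. Then $M'$ is connected and spanning. If $M$ has $v$ nodes, $M'$ has at most $v-1+A_1v/\sqrt r$ edges.

In all cases $\mu(M')\le b/3$. The ends of each edge of $M$ are joined in $M'$ by a path whose expected length is $O(\log(2+k/(b+1)))$ times that of the edge. The same factor therefore applies to all distances in $M$.

Let $H$ consist of $F$, the representatives of the edges of $M'$, and all zero-exposure roads of $G$. Contracting the trees of $F$ in $\bar H$ gives $M'$, so $\mu(\bar H)=\mu(M')\le b/3$. Each edge of $M'$ is realized in $H$ by a walk whose exposure is the length of that edge. Thus $\mathrm{dist}_H\le\mathrm{dist}_{M'}$ on sites. The result follows from (6) and Proposition 1. □

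### 4.3 Arbitrary two-way networks

*Proof of Theorem 1(ii).* In $\bar G$, make shortest paths unique by a lexicographic perturbation, and take the union of the shortest paths between all pairs of sites. Two of these paths intersect in at most one subpath. A node that is not a site and has degree at least three is an end of such a subpath, so there are $O(k^4)$ such nodes (compare Coppersmith and Elkin (2006)).

Suppress the nodes of degree two that are not sites, and apply Fact A. Some tree of the distribution has total routing exposure $O(\log(2+k))\,\mathrm{MR}$, and we find it by enumeration. Open its roads and all zero-exposure roads. The resulting $H$ has $\mu(\bar H)=0$, so Proposition 1 applies with no tolls and no random choices. □

*Proof of the upper bound in Theorem 3.* For $b<12n$, use Theorem 1(ii). Otherwise put $j=\lceil\log n/\log(b/(6n))\rceil$. By Althöfer et al. (1993), $\bar G$ has a subgraph with at most $n\lceil n^{1/j}\rceil\le b/3$ edges that preserves all distances within a factor $2j+1$. Add the zero-exposure roads and apply Proposition 1. □

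## 5 Worst-Case Instances

Proposition 2 does not suffice for the lower bounds. It does not cover closures in a single direction, and it says nothing about computation. We deal with both points through one gadget.

### 5.1 A valve

Let $I$ ask whether some subset of the positive integers $x_1,\dots,x_\nu$ sums to a given positive integer $X$. A *valve of scale $\lambda$* has two ends $p,q$ and a middle node $m$. All its roads have zero exposure. It consists of two parts.

- The *gate* is a road from $m$ to $p$ with cost $\lambda(2\nu+X)$.
- The *chain* joins $m$ to $q$ by $\nu$ links in series. Link $i$ is a road of cost $\lambda(2+x_i)$, in parallel with a path of two roads of cost $\lambda$ each.

The valve carries four shipments: $m\to p$, $p\to m$, $m\to q$ and $q\to m$. It is attached to the rest of the network only at $p$ and $q$.

**Proposition 4.**

*(i) If $I$ has a solution, some roads of the chain can be closed so that, in the absence of tolls, all four shipments stay inside the valve.*

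*(ii) Suppose that $I$ has no solution, and consider a feasible policy with no toll in the valve. Suppose also that there are open toll-free paths from $p$ to $q$ and from $q$ to $p$, each of cost less than $\lambda$. Then one of the four shipments uses a road outside the valve.*

*Proof.* The costs of the paths through the chain are the numbers $\lambda(2\nu+\sum_{i\in S}x_i)$, for $S\subseteq\{1,\dots,\nu\}$.

(i) Keep only a path of the chain whose cost equals that of the gate. The valve becomes a path with two halves of equal cost. A route between $m$ and one end, other than the corresponding half, contains the whole other half and at least one more road. It is strictly more expensive.

(ii) Suppose that the shipments $m\to p$ and $m\to q$ both stay inside. The first uses the gate and the second uses the chain, so their costs differ by at least $\lambda$. Extend the cheaper route to the other end of the valve along one of the given paths. This produces a strictly cheaper route for the other shipment, a contradiction. □

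### 5.2 Series-parallel networks

*Proof of Theorem 2.* We define networks $G_j$, each with two *poles*. The network $G_0$ is a single *unit road*, with $c=\rho=1$. It carries one shipment of one truck in each direction.

For $j\ge1$, the network $G_j$ has two branches between its poles $z$ and $q$, as in Figure 1. The first consists of two copies of $G_{j-1}$ in series. The second consists of two more copies, followed by a valve with ends $p$ and $q$. The scale $\lambda_j$ of this valve is one more than the total cost of the four copies. Each of its four shipments has $2^{j-1}$ trucks. The copies keep their own shipments.

```
       +--[G_{j-1}]-- x --[G_{j-1}]-----------------------------+
   z --+                                                        +-- q
       +--[G_{j-1}]-- y --[G_{j-1}]-- p --(gate)-- m --(chain)--+
```

Figure 1: The network $G_j$

The instance is $G_\ell$ with $\ell=\lfloor\log_4(k/2)\rfloor$. It is series-parallel, has no parallel roads, and has $(4^{\ell+1}+2)/3\le k$ sites and $O(k\nu)$ nodes. Its costs have $O(\ell|I|)$ bits.

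Call the $4^{\ell-j}$ copies of $G_j$ inside it the *blocks of level $j$*. Blocks of the same level share no road and no shipment. A block meets the rest of the network only at its poles. Two further properties follow by induction.

**(H)** The nodes have heights such that unit roads join consecutive heights, valve roads join equal heights, and the poles of a block of level $j$ differ in height by $2^j$. Hence every path in $G_\ell$ between these poles has exposure at least $2^j$.

**(F)** Regard each shipment of a block of level $j$ as an arc whose capacity is its number of trucks. These arcs support a flow of value $2^j$ from either pole to the other.

By (H), each truck of a unit road has least possible exposure 1. The trucks of a valve have least possible exposure 0. Hence $\mathrm{MR}=2\cdot4^\ell$.

*Suppose that $I$ has a solution.* Set every valve as in Proposition 4(i), and use no tolls. The valve shipments then have exposure 0. Each shipment of a unit road takes that road, since any other route costs more than 1. Thus $R_0=\mathrm{MR}$.

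*Suppose that $I$ has no solution.* Fix a feasible policy with at most $b$ toll points, and any cheapest routes. We claim the following.

> If a block of level $j\ge1$ contains no toll point, then at least $2^{j-1}$ of its trucks take routes of exposure at least $2^{j-1}$.

First assume that one of its four sub-blocks $Y$ has no open directed path inside $Y$ from one pole $u$ to the other. Let $S$ be the set of nodes reachable from $u$ along open arcs of $Y$. By (F), the shipments of $Y$ that start in $S$ and end outside $S$ have at least $2^{j-1}$ trucks in total. None of them can stay inside $Y$.

Routes are simple paths, because costs are positive. A maximal part of such a route outside $Y$ therefore joins the two distinct poles of $Y$. By (H), it has exposure at least $2^{j-1}$.

Otherwise, all four sub-blocks can be crossed in both directions. They then provide open toll-free paths from $p$ to $q$ and from $q$ to $p$, each of cost less than $\lambda_j$. By Proposition 4(ii), a valve shipment of $2^{j-1}$ trucks leaves the valve. Its route contains a path between $p$ and $q$ outside the valve. That path passes through $y$, so by (H) its exposure is at least $2^{j-1}$. This proves the claim.

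Let $T_j$ be the number of trucks whose routes have exposure at least $2^{j-1}$. At most $b$ blocks of each level contain a toll point, so
$$T_j\ge(4^{\ell-j}-b)\,2^{j-1}\qquad(1\le j\le\ell).$$
A truck with exposure $\xi$ exceeds its least possible exposure by at least
$$\max(\xi-1,0)\ \ge\sum_{j\ge2:\ 2^{j-1}\le\xi}2^{j-2}.$$
Put $J=\ell-\lceil\log_4(b+1)\rceil$. Then $b\,4^J\le4^\ell$, and $J\ge\log_4(k/(b+1))-5/2>2$. Summing over the trucks gives
$$R_b-\mathrm{MR}\ \ge\ \frac18\sum_{j=2}^{J}\big(4^\ell-b\,4^j\big)\ \ge\ \frac{4^\ell}{8}\Big(J-\frac73\Big).$$
Dividing by $\mathrm{MR}=2\cdot4^\ell$, we obtain
$$\frac{R_b}{\mathrm{MR}}\ \ge\ 1+\frac1{16}\Big(\log_4\frac{k}{b+1}-5\Big)=\gamma.\qquad\square$$

### 5.3 Nonplanar networks

*Proof of the lower bound in Theorem 3.* We use a result of Erdős and Sachs (1963). For $d\ge4$, $g\ge3$ and every even $v\ge2d^{g-1}$, there is a $d$-regular graph on $v$ nodes with no cycle shorter than $g$.

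Let $v$ be the largest even number not exceeding $n$, and put
$$d=4+\lceil4b/v\rceil,\qquad g=1+\lfloor\log_d(v/2)\rfloor.$$
Note that $d\le(2+b/n)^3$. If $g<3$, the claimed bound is of constant order and follows from $R_b\ge\mathrm{MR}$.

Otherwise take such a graph, whose edge set $E$ satisfies $|E|\ge2(v+b)$. Give every road exposure 1 and one truck in each direction, so that $\mathrm{MR}=2|E|$. Use distinct powers of two as costs. If the graph is disconnected, join its components by extra bridges, which no route uses.

Fix a feasible policy with at most $b$ toll points. Call a road *direct* if it is toll-free and both of its trucks use it. Direct roads are open in both directions, so they form a forest, as in Proposition 2. At least $|E|-v-b\ge|E|/2$ roads therefore have a truck that takes another route. Each such route has exposure at least $g-1$. Hence $R_b/\mathrm{MR}\ge(g-1)/4$, which is of the required order. □

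## Conclusion

This paper has placed network design and toll-setting on one scale, indexed by the number of toll points. On planar two-way networks, the worst-case loss is logarithmic in the number of sites per toll point. Once that number is large, the same order is the limit of efficient approximation. With no toll points, the loss and the approximation threshold are both $\Theta(\log n)$ on two-way networks. The planar trade-off fails on general networks, and one-way roads can make the loss unbounded.

These are worst-case results up to constant factors, and they place no limit on the number of closures. They do not explain the gaps of about one percent or less that Marcotte et al. (2007) observed in Western Ontario. In our planar instances, exposure per unit of cost varies without bound. A natural next question is whether, when it varies by at most a factor $\Delta$, closures alone lose only $O(\log\Delta)$ on planar two-way networks.

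## References

I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar. "Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs." *SIAM Journal on Computing*, **48**:1120–1145 (2019).

I. Abraham and O. Neiman. "Using petal-decompositions to build a low stretch spanning tree." *SIAM Journal on Computing*, **48**:227–248 (2019).

N. Alon, R.M. Karp, D. Peleg and D. West. "A graph-theoretic game and its application to the $k$-server problem." *SIAM Journal on Computing*, **24**:78–100 (1995).

I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. "On sparse spanners of weighted graphs." *Discrete & Computational Geometry*, **9**:81–100 (1993).

E. Amaldi, M. Bruglieri and B. Fortz. "On the hazmat transport network design problem." In *Network Optimization*, LNCS 6701, pages 327–338. Springer, 2011.

S. Basu, T. Lianeas and E. Nikolova. "New complexity results and algorithms for the minimum tollbooth problem." arXiv:1509.07260 (2015).

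L. Bianco, M. Caramia, S. Giordani and V. Piccialli. "A game-theoretic approach for regulating hazmat transportation." *Transportation Science*, **50**:424–438 (2016).

R. Cole, Y. Dodis and T. Roughgarden. "How much can taxes help selfish routing?" *Journal of Computer and System Sciences*, **72**:444–467 (2006).

D. Coppersmith and M. Elkin. "Sparse sourcewise and pairwise distance preservers." *SIAM Journal on Discrete Mathematics*, **20**:463–501 (2006).

M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen and K. Talwar. "Vertex sparsifiers: New results from old techniques." *SIAM Journal on Computing*, **43**:1239–1262 (2014).

P. Erdős and H. Sachs. "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl." *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe*, **12**:251–257 (1963).

E. Erkut and O. Alp. "Designing a road network for hazardous materials shipments." *Computers & Operations Research*, **34**:1389–1405 (2007).

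E. Erkut and F. Gzara. "Solving the hazmat transport network design problem." *Computers & Operations Research*, **35**:2234–2247 (2008).

T. Esfandeh, C. Kwon and R. Batta. "Regulating hazardous materials transportation by dual toll pricing." *Transportation Research Part B*, **83**:20–35 (2016).

G.N. Frederickson. "Fast algorithms for shortest paths in planar graphs, with applications." *SIAM Journal on Computing*, **16**:1004–1022 (1987).

A. Gupta, I. Newman, Y. Rabinovich and A. Sinclair. "Cuts, trees and $\ell_1$-embeddings of graphs." *Combinatorica*, **24**:233–269 (2004).

M. Hajiaghayi. "Logarithmic embeddings into probabilistic spanning trees for distances and capacities." arXiv:2611.05189 (2026).

D.W. Hearn and M.V. Ramana. "Solving congestion toll pricing models." In P. Marcotte and S. Nguyen, editors, *Equilibrium and Advanced Transportation Modelling*, pages 109–124. Kluwer, 1998.

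D. Henke and L. Wulf. "On the complexity of the bilevel shortest path problem." arXiv:2412.21134 (2025).

B.Y. Kara and V. Verter. "Designing a road network for hazardous materials transportation." *Transportation Science*, **38**:188–196 (2004).

I. Koutis and G.L. Miller. "A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians." In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pages 1002–1011, 2007.

P. Marcotte, A. Mercier, G. Savard and V. Verter. "Toll policies for mitigating hazardous materials transport risk." Report CIRRELT-2007-07 (2007). Journal version: *Transportation Science*, **43**:228–243 (2009).

T. Roughgarden. "On the severity of Braess's paradox: Designing networks for selfish users is hard." *Journal of Computer and System Sciences*, **72**:922–953 (2006).
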